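# Proper Weighting of SMCP³ Moves by Direct Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof that SMCP³ moves preserve proper weighting, the main theorem of Lew et al. (2023). The original proof identifies the incremental weight as a density of the target with respect to the proposal's output distribution. That identification turns out to be unnecessary. We cancel the weight's denominator before applying the move's deterministic map, and then read each remaining factor as one change of measure. The argument uses no chain rule, no bijection and no normalizing constants, and it covers the full measure-theoretic statement. It also shows that invertibility serves only to make the weight well defined, and that full support is necessary as well as sufficient.

## 1 INTRODUCTION

SMCP³ (Lew et al., 2023) is a form of sequential Monte Carlo in which a particle is updated by drawing auxiliary randomness and applying a deterministic map. Its soundness rests on Theorem 1 of that work: such an update, with a specified incremental weight, carries a properly weighted particle for one target to a properly weighted particle for the next.

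The published proof first shows that, up to normalization, this weight is the Radon–Nikodym derivative of an extended target with respect to the law of the proposed point. Doing so takes two applications of the chain rule, the transport of a derivative across a bijection, and the reciprocal rule for densities. A second stage passes from an exactly distributed input to a weighted one. The proof given here replaces both stages with one chain of equalities, and never computes the density of the proposed point.

**Contributions.** We provide:

1. A self-contained proof of the theorem in its measure-theoretic form, including its absolute continuity claim and the existence of the weight (Section 3 and Appendix B).
2. A by-product of that proof: whenever the weight exists, the update is properly weighted if and only if full support holds, whether or not the map is invertible (Proposition 1).

## 2 BACKGROUND

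Let $\tilde P_{t-1}$ and $\tilde P_t$ be finite measures on $X_{t-1}$ and $X_t$, with densities $\tilde p_{t-1},\tilde p_t$ relative to $\mu_{t-1},\mu_t$. As is implicit in Lew et al. (2023), reference measures are σ-finite and densities are finite and jointly measurable. All sets and maps are measurable, and $0\cdot\infty=0$. We write $\rho\mu$ for the measure with density $\rho$ relative to $\mu$, and $f_*\mu$ for the pushforward $\mu\circ f^{-1}$.

**Definition 1** (Proper weighting). A random pair $(x,w)$ with $w\ge0$ is *properly weighted* for a measure $\pi$ if $\mathbb E[w\,h(x)]=\int h\,d\pi$ for every $h$ with values in $[0,\infty]$.

For finite $\pi$, this is equivalent to the same identity for all integrable $h$, by monotone convergence and the splitting $h=h^+-h^-$. Remark 1 covers signed weights.

An update is specified by probability kernels $Q_K$ from $X_{t-1}$ to $U_K$ and $Q_L$ from $X_t$ to $U_L$, with densities $q_K,q_L$ relative to $\mu_K,\mu_L$, together with maps

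$$f=f_K:X_{t-1}\times U_K\to X_t\times U_L,\qquad f_L:X_t\times U_L\to X_{t-1}\times U_K .$$

We use the following abbreviations.

| | Before $f$ | After $f$ |
|---|---|---|
| Point | $z=(x,u_K)$ | $y=(x',u_L)$ |
| Reference measure | $m=\mu_{t-1}\otimes\mu_K$ | $n=\mu_t\otimes\mu_L$ |
| Density | $a(z)=\tilde p_{t-1}(x)\,q_K(x\to u_K)$ | $b(y)=\tilde p_t(x')\,q_L(x'\to u_L)$ |
| Extended target | $A=am=\tilde P_{t-1}\otimes Q_K$ | $B=bn=\tilde P_t\otimes Q_L$ |

**Definition 2** (SMCP³ move). These data form an *SMCP³ move* if they satisfy:[^1]

- **Full support:** $B\ll f_*A$.
- **Invertibility:** $f_L(f(z))=z$ for $A$-almost every $z$.

**Definition 3** (Restricted reference measures). For measures $\mu,\nu$ on one space, set

$$R(\mu,\nu)(E)=\inf\{\mu(E\setminus N):\nu(N)=0\}.$$

Define $\xi_K=R(m,A)$ and $\xi_L=R(n,f_*A)$.

Definitions 2 and 3 are Definitions 5–7 of Lew et al. (2023, Appendix A) in shorter notation.

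[^1]: The main text of Lew et al. (2023) gives an informal pointwise version of these conditions, which is too weak if read literally. Take singleton auxiliary spaces, $X_{t-1}=\{0\}$, $X_t=\{0,1\}$, positive target densities, $f(0)=0$ and $f_L\equiv0$. The pointwise conditions hold, but $x'=1$ is never proposed.

## 3 THE PROPER WEIGHTING THEOREM

**Theorem 1** (Lew et al., 2023). For any SMCP³ move, $\xi_L\ll f_*\xi_K$, and the derivative $J=d\xi_L/d(f_*\xi_K)$ exists. Let $(x,w)$ be properly weighted for $\tilde P_{t-1}$. Given $(x,w)$, draw $u_K\sim Q_K(x\to\cdot)$, and set $z=(x,u_K)$ and $y=(x',u_L)=f(z)$. Then $(x',\hat w w)$ is properly weighted for $\tilde P_t$, where

$$\hat w=\frac{b(y)}{a(z)}\,J(y). \tag{1}$$

Any version of $J$ may be used. Where $a(z)=0$ we set $\hat w=0$, although the proof works for any nonnegative value there.

**Reading the weight.** Definition 1 makes sense for infinite measures, so a particle can be properly weighted for a *reference* measure. With this allowed, each operation in the update does one simple thing:

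| Operation | The particle is now properly weighted for |
|---|---|
| Draw $u_K$ | $A$ |
| Divide the weight by $a$ | $\xi_K$ |
| Apply $f$ | $f_*\xi_K$ |
| Multiply the weight by $J$ | $\xi_L$ |
| Multiply the weight by $b$ | $B$ |
| Discard $u_L$ | $\tilde P_t$ |

Only the second and fifth rows need an argument. Both follow from one observation: the restriction in Definition 3 removes no mass where the relevant density is positive. Appendix B gives the complete proof.

**Role of the hypotheses.** The denominator is gone before $f$ is applied, so $z$ never has to be recovered from $y$. The same proof therefore gives the following.

**Proposition 1.** Assume neither condition of Definition 2, but suppose that $\xi_L=J\,(f_*\xi_K)$ for some finite $J\ge0$. Update a particle that is properly weighted for $\tilde P_{t-1}$ as in Theorem 1. The result is properly weighted for $\tilde P_t$ if and only if $B\ll f_*A$.

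## 4 EXAMPLES

Two examples distinguish this argument from the earlier ones.

**Example 4.1** (The restriction matters). Take $X_{t-1}=\{0,1\}$, $X_t=\{0\}$, singleton auxiliary spaces and counting reference measures. Let both targets be $\delta_0$, and let $f\equiv0$ and $f_L\equiv0$. This is an SMCP³ move, although $f$ is not a bijection. Here $\xi_K=\xi_L=\delta_0$, so $\hat w=1$, which is correct. The unrestricted derivative $dn/d(f_*m)$ equals $1/2$ and would give the wrong weight.

**Example 4.2** (A map with no inverse). Let $X_{t-1}$ and $U_L$ be singletons, with $\tilde p_{t-1}=1$. Draw $u$ from a positive density $q$ on $\mathbb R$, and set $x'=|u|\in X_t=[0,\infty)$, using Lebesgue reference measures. Then $f_*\xi_K=2n$ and $\xi_L=n$, so $J=1/2$. By Proposition 1,

$$\hat w=\frac{\tilde p_t(|u|)}{2q(u)}$$

is a proper weight. For asymmetric $q$ it generally differs from

$$\frac{dB}{d(f_*A)}(|u|)=\frac{\tilde p_t(|u|)}{q(u)+q(-u)}.$$

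Thus the identity on which the original proof turns can fail while the conclusion holds.

Some condition on $f$ is still needed for $J$ to exist. If $u$ is instead a standard Gaussian in $\mathbb R^2$ and $x'=u_1\in\mathbb R$, then $f_*\xi_K$ takes only the values $0$ and $\infty$. The Lebesgue measure $\xi_L$ has no density relative to it.

## 5 RELATED WORK AND DISCUSSION

**SMCP³.** The theorem and its definitions are due to Lew et al. (2023), and their Appendix B contains the only proof of this statement known to us. Its central lemma assumes a bijection, so applying it to Definition 2 takes a further reduction. It also relies on properties of $R$ that their Remark 1 states without proof. Step 1 of our proof establishes the part of that remark that we need.

The closest precedent for our chain of equalities is their Appendix C.1, which verifies a Feynman–Kac representation by cancelling the densities before changing variables. That calculation uses the unrestricted derivative $dn/d(f_*m)$, and cancels $a$ even where it vanishes. As written it fails on Example 4.1, so it does not establish Theorem 1. What we add is that, once the restrictions are identified, this order of calculation proves the whole theorem. It needs no separate importance sampling lemma and no inverse map.

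**Proper weighting.** Extended targets with backward kernels come from Del Moral et al. (2006), and Everitt et al. (2020) combine them with deterministic transformations. Checking a sampler one operation at a time, by following the measure it represents, is an established technique (Ścibior et al., 2018; Sennesh et al., 2018; Stites et al., 2021). Lew (2025) treats Radon–Nikodym differentiation of programs more broadly; we have not compared our argument with that thesis.

**Deterministic maps.** Restricting to the set where a density is positive is a familiar device in involutive MCMC (Andrieu et al., 2020; Cusumano-Towner et al., 2020). Andrieu et al. (2024) remark, for a different SMC construction, that invertibility is a practical rather than a theoretical requirement. The weight in Example 4.2 is not new. It also results from storing the sign of $u$ and guessing it with a fair coin, as in the absolute value surjection of Nielsen et al. (2020).

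**Discussion.** The proof separates the two hypotheses: invertibility makes $f_*\xi_K$ σ-finite, and full support ensures that no target mass is lost. Computing $J$ as a Jacobian determinant is a separate matter (Theorem 2 of Lew et al., 2023), which we neither use nor reprove.

# Appendix

## A Measure-Theoretic Preliminaries

**Standard facts.** Besides Fubini–Tonelli, we use the following (Billingsley, 1995, Theorems 16.11, 16.13 and 32.2):

- For $g\ge0$, $\int g\,d(\rho\mu)=\int g\rho\,d\mu$ and $\int g\,d(f_*\mu)=\int g\circ f\,d\mu$.
- If $\nu\ll\mu$ and both are σ-finite, then $\nu=J\mu$ for some finite $J\ge0$ (Radon–Nikodym).

**The restriction is a measure.** The statement of Theorem 1 presupposes this, and it is quickly checked. Countable unions of $\nu$-null sets are null, and enlarging $N$ cannot increase $\mu(E\setminus N)$. So the infimum in Definition 3 is attained, and any countable family of sets $E$ has a common minimizer $N$. Applied to a disjoint sequence together with its union, this shows that $R(\mu,\nu)$ inherits countable additivity from $\mu(\,\cdot\setminus N)$.

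## B Proof of Theorem 1

*Proof.* **Step 1: the restrictions.** Taking $N=\emptyset$ and $N=E$ in Definition 3 gives $R(\mu,\nu)\le\mu$ and $R(\mu,\nu)\ll\nu$. If $\rho\mu\ll\nu$, then every $\nu$-null set meets $\{\rho>0\}$ in a $\mu$-null set, so $R(\mu,\nu)=\mu$ on $\{\rho>0\}$. Apply this to $am=A$, noting that $A\{a=0\}=0$, and to $bn\ll f_*A$. We obtain

$$\text{(i)}\quad \xi_K=\mathbf 1_{\{a>0\}}\,m,\qquad\qquad\text{(ii)}\quad b\,\xi_L=B .$$

**Step 2: the weight exists.** By (i), $A\ll\xi_K$, and hence $\xi_L\ll f_*A\ll f_*\xi_K$. Since $\xi_K\ll A$, invertibility gives $(f_L)_*(f_*\xi_K)=\xi_K$. Pulling back along $f_L$ a countable cover by sets of finite $\xi_K$-measure shows that $f_*\xi_K$ is σ-finite. So is $\xi_L\le n$, and therefore $J$ exists.

**Step 3: cancellation.** Let $h\ge0$ be a function on $X_t$, regarded also as a function of $y=(x',u_L)$. Then

$$
\begin{aligned}
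\mathbb E[w\,\hat w\,h(x')]
&=\int \hat w\,(h\circ f)\,a\,dm &&\text{(proper weighting of }(x,w)\text{)}\\
&=\int (h\,b\,J)\circ f\;d\xi_K &&\text{(by (1) and (i))}\\
&=\int h\,b\;d\xi_L &&\text{(since }\xi_L=J\,(f_*\xi_K)\text{)}\\
&=\int h\,d\tilde P_t &&\text{(by (ii), as }Q_L\text{ is a probability kernel).}
\end{aligned}
$$

The first line conditions on $(x,w)$ and applies Definition 1 to $H(x)=\int\hat w\,h(x')\,Q_K(x\to du_K)$. ∎

**Remark 1** (Signed weights). The theorem also holds for signed $w$, with proper weighting defined through all integrable test functions (which may be infinite on a null set). For integrable $h\ge0$, the last three lines of Step 3 give $\int H\,d\tilde P_{t-1}=\int h\,d\tilde P_t<\infty$. Hence $wH(x)$ is integrable, and Fubini's theorem justifies the first line. Linearity extends the result to all integrable $h$.

## C Proof of Proposition 1

*Proof.* Identity (i) used neither condition of Definition 2. The first three lines of Step 3 use only (i), the function $J$ and the proper weighting of the input. So

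$$\mathbb E[w\,\hat w\,h(x')]=\int h\,b\,d\xi_L\qquad\text{for all }h\ge0 .$$

If $B\ll f_*A$, then (ii) holds and the last line of Step 3 follows.

Conversely, suppose the output is properly weighted for $\tilde P_t$. Taking $h=1$ shows that $b\,\xi_L$ and $B$ have the same finite total mass. Since $b\,\xi_L\le bn=B$, the two measures are equal. Thus $B=b\,\xi_L\ll\xi_L\ll f_*A$. ∎
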